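# Optimal Algorithms for k-Medians in Trees for Every Fixed k

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-median problem asks for k facilities in a network that minimize the total weighted distance from the nodes to their nearest facilities. We solve it deterministically with $k^{O(k)}\,n\log n$ operations on reals for every $n$-node tree, directed or undirected, with arbitrary non-negative weights and lengths. For fixed $k$ this is $O(n\log n)$, whereas the best previous bound for undirected trees was $O(n\log^{k+2}n)$. For every fixed $k\ge2$ we give a matching $\Omega(n\log n)$ lower bound for algebraic computation trees. Along the way we prove the Linearity Conjecture of Benkoczi, Bhattacharya, Chrobak, Larmore and Rytter.

## 1 Introduction

An instance of the *k-median problem* is a connected graph with node weights $w_x\ge0$ and non-negative edge lengths, which induce distances $d_{xy}$. A set $F$ of nodes, called *facilities*, has cost $\sum_x w_x\min_{s\in F}d_{xs}$. We look for a cheapest set with $|F|\le k$. The problem is NP-hard in general graphs [10].

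**Trees.** For trees, Kariv and Hakimi [10] obtained the bound $O(k^2n^2)$, which Tamir [17] lowered to $O(kn^2)$. One facility can be placed in linear time [8] and two in time $O(n\log n)$ [7], and paths take time $O(kn)$ [9]. Benkoczi, Bhattacharya, Chrobak, Larmore and Rytter [4] announced the bounds $O(n\log^3n)$ for $k=3$ and $O(k^2n\log^{k-1}n+n\log n)$ for balanced trees. Benkoczi and Bhattacharya [3] later reached $O(n\log^{k+2}n)$ for all trees and every fixed $k$. To our knowledge this is the best published bound for general fixed $k$.

**Directed Trees.** In the directed version, due to Li *et al.* [11], a node can be served only from a node on its path to the root $r$. The root holds an extra facility that is not counted among the $k$. Vigneron *et al.* [18] gave an $O(k^2n^2)$-time algorithm. Chrobak *et al.* [6] obtained $O(n\log n)$ for $k=2$ and $O(n\log^2n)$ for $k=3$.

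The main theorem of [4] gives time $O(n\,\mathrm{polylog}(n))$ for every fixed $k$, with an exponent that grows with $k$. It rests on a bound of $O(m\log^{j-1}m)$ for the number of segments in the cost function of $j$ facilities in an $m$-node subtree. The *Linearity Conjecture* of [4] asserts that this number is $O(m)$ for every fixed $j$, which was known for $j\le2$ [6]. Assuming the conjecture, [4] gives time $O(n\log^2n)$ for directed trees.

**Our results.** We count arithmetic operations and comparisons of reals at unit cost, and prove the following.

(i) The Linearity Conjecture is true (Theorem 2).

(ii) The k-median problem can be solved in time $k^{O(k)}n\log n$ in directed trees (Theorem 3) and in undirected trees (Theorem 4).

(iii) For every fixed $k\ge2$, both problems need $\Omega(n\log n)$ steps in the algebraic computation tree model (Theorem 5).

In that model the complexity is therefore $\Theta(n\log n)$ for every fixed $k\ge2$. Our dependence on $k$ is exponential, so for large $k$ Tamir's bound is smaller.

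**Our approach.** We keep the framework of [4]. It consists of the spine decomposition [2] and dynamic programming over piecewise linear functions of a real parameter [14, 13, 6]. We add two arguments.

The first bounds the number of segments. A linear bound is known for a parametric subtree problem without a cardinality constraint [5], and the difficulty here is that distant subtrees compete for facilities. We split an optimal solution at a lowest common ancestor and show that its two parts are neighbors in a list that changes only linearly often as the parameter grows. The neighbors are then counted by the usual sweep for visibility among horizontal bars (cf. [16]).

The second handles undirected trees, where we must find, for every subtree, the facility that serves its root. We use heavy paths [15], defined by weight, together with Goldman's description of 1-medians [8]. The new observation is that a side branch can take no more demand away from a facility than the branch contains. This allows a sweep along the heavy paths to generate linearly many candidates, for fixed $k$, that include an optimal solution for every subtree.

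## 2 Spine Decomposition

We assume $k\ge2$ and write $O_k(f)$ for $k^{O(k)}f$. The tree $T$ has root $r$, and $T_u$ is the subtree rooted at $u$. Every node counts as its own ancestor. Two nodes are *incomparable* if neither is an ancestor of the other.

We may assume that every non-leaf $x$ has exactly two children, $\mathit{left}(x)$ and $\mathit{right}(x)$, with $|T_{\mathit{left}(x)}|\le|T_{\mathit{right}(x)}|$. To arrange this, add $O(n)$ nodes of weight zero, each at distance zero below an original node. A facility at an added node can be moved up to that original node. Put
$$D_x=d_{xr},\qquad W_x=\sum_{z\in T_x}w_z,\qquad H_x=\sum_{z\in T_x}w_zD_z .$$

A *spine* is a maximal path of right links. If $u$ is an ancestor of $v$ on the same spine, let $S_{uv}$ be the path between them. Let $T_{uv}$ consist of $S_{uv}$ and the left subtrees of its nodes.

The tree $\mathsf{SD}(T)$ has nodes of the form $\langle u,v\rangle$, and its root is the whole spine of $r$. For $u\neq v$, the children of $\langle u,v\rangle$ are $\langle u,\mu\rangle$ (left) and $\langle\eta,v\rangle$ (right), where $\mu\in S_{uv}$ and $\eta=\mathit{right}(\mu)$. For a non-leaf $x$, the only child of $\langle x,x\rangle$ is the whole spine of $\mathit{left}(x)$.

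**Lemma 1** ([4, Lemma 3]). *The nodes $\mu$ can be chosen so that $\mathsf{SD}(T)$ has height $O(\log n)$ and $\sum_{\langle u,v\rangle}|T_{uv}|=O(n\log n)$.*

The rule in [4] finds $\mu$ by scanning subtree sizes along $S_{uv}$, so $\mathsf{SD}(T)$ can be built in time $O(n\log n)$.

**Envelopes and ties.** Consider a finite family whose members have linear functions and distinct integer *codes*. A member $A$ *beats* $B$ at $\alpha$ if its value at $\alpha$ is larger, or if the values agree and its code is smaller. For each $\alpha$ this is a linear order. The member that beats all others *owns* $\alpha$.

The set where $A$ beats $B$ is empty, a half-line, or $\mathbb R$. Hence the set where $A$ is unbeaten by a given subfamily is an interval, possibly empty, a single point, or unbounded. The upper envelope of the family is convex and has at most as many segments as there are owners.

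When the members are sets of numbered objects, the code of $A$ is $\sum_{e\in A}2^{\mathrm{number}(e)}$. We never compute such codes, since they can be compared through the sorted lists of numbers.

## 3 Directed Trees

**Cost functions.** Suppose that there is a facility at distance $\alpha$ above $u$. The Linearity Conjecture concerns the following two functions from [4].

- $P^j_{uv}(\alpha)$ is the least cost of $T_u$ with at most $j$ further facilities, at least one of them on $S_{uv}$.
- $Q^j_{uv}(\alpha)$ is the least cost of $T_{uv}$ with at most $j$ further facilities, none of them on $S_{uv}$.

We study a more general function. An *item* has a node of $T$, a positive integer *size*, and an arbitrary linear function, its *gain*. A *packing* is a set of items whose nodes are pairwise incomparable. Its size and gain are the sums over its items. The empty packing is allowed.

**Minimizers.** Fix $N$ numbered items and an integer $j\ge1$. A packing *wins* at $\alpha$ if it owns $\alpha$ among all packings of size at most $j$.

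For a packing $A$, let $A[x]$ be the set of its items with nodes in $T_x$. A *fragment* is a non-empty set $A[x]$, where $A$ wins at some $\alpha$. Its *anchor* is the lowest common ancestor of its nodes. Let $\mathcal F_a$ be the family of all fragments of size exactly $a$. Every non-empty winner is a fragment.

**Lemma 2.** *Let $A$ win at $\alpha$ and let $B=A[x]\in\mathcal F_a$. Suppose that $B'\in\mathcal F_a$, $B'\ne B$, and the anchor of $B'$ is incomparable with every node of $A-B$. Then $B$ beats $B'$ at $\alpha$.*

*Proof.* The set $(A-B)\cup B'$ is a packing of the same size as $A$, so $A$ beats it. Both gains and codes are additive. ∎

The *left branches* of a node $x$ are the trees $T_{\mathit{left}(y)}$ with $x\in T_{\mathit{right}(y)}$. *Right branches* are defined symmetrically. A subtree *threatens* $B\in\mathcal F_a$ at $\alpha$ if it contains the anchor of a member of $\mathcal F_a$ that beats $B$ at $\alpha$.

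A fragment $B$ with anchor $x$ is *$t$-left-live* at $\alpha$ if $T_x$ does not threaten $B$ and at most $t$ left branches of $x$ threaten $B$. We define *$t$-right-live* in the same way with right branches.

**Lemma 3.** *The set of $\alpha$ at which a fragment is $t$-left-live is a union of at most $t+1$ intervals. The same holds for $t$-right-live.*

*Proof.* For each left branch, the values of $\alpha$ at which it does not threaten the fragment form an interval. Let $f(\alpha)$ count the intervals that are empty or lie entirely to the left of $\alpha$. Let $g(\alpha)$ count the non-empty ones that lie entirely to its right. Then $f$ is non-decreasing and $g$ is non-increasing, so
$$\{\alpha: f(\alpha)+g(\alpha)\le t\}=\bigcup_{q=0}^t\{\alpha: f(\alpha)\le q,\ g(\alpha)\le t-q\}$$
is a union of $t+1$ intervals. The condition on $T_x$ intersects this set with one more interval. ∎

Traverse $T$ depth first, visiting left children first. Let $\mathit{in}(x)$ and $\mathit{out}(x)$ be the times, all distinct, at which we enter and leave $T_x$. For given $a,b,t,t'$, define the list $\mathcal L_{abtt'}(\alpha)$ to have the following entries:

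- a left entry at position $\mathit{out}(x)$ for each member of $\mathcal F_a$ that is $t$-left-live at $\alpha$, where $x$ is its anchor;
- a right entry at position $\mathit{in}(y)$ for each member of $\mathcal F_b$ that is $t'$-right-live at $\alpha$, where $y$ is its anchor.

The list is sorted by position, with equal positions in some fixed order.

**Lemma 4.** *Every fragment with at least two items is a disjoint union $B_1\cup B_2$, with $B_1\in\mathcal F_a$ and $B_2\in\mathcal F_b$, such that the left entry of $B_1$ and the right entry of $B_2$ are consecutive in $\mathcal L_{abtt'}(\alpha)$ for some $\alpha$ and some $0\le t,t'<j$.*

*Proof.* Write the fragment as $A[z]$, where $z$ is its anchor and $A$ wins at $\alpha$. All comparisons below are made at $\alpha$. No ancestor of $z$ carries an item of $A$. The sets $B_1=A[\mathit{left}(z)]$ and $B_2=A[\mathit{right}(z)]$ are both non-empty. Let their sizes be $a,b$ and their anchors $x,y$.

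Let $t$ be the number of left branches of $z$ that threaten $B_1$. If a branch of $z$ contains no node of $A$, then all its nodes are incomparable with those of $A$, and by Lemma 2 it does not threaten $B_1$. Thus $t<j$.

Lemma 2 also shows that $T_{\mathit{left}(z)}$ does not threaten $B_1$. Every left branch of $x$ is either a left branch of $z$ or a subtree of $T_{\mathit{left}(z)}$. Hence $B_1$ is $t$-left-live. Symmetrically, $B_2$ is $t'$-right-live, where $t'<j$ counts the right branches of $z$ that threaten $B_2$.

Now let $B'\in\mathcal F_a$, $B'\neq B_1$, have an anchor $x'$ with $\mathit{out}(x)\le\mathit{out}(x')<\mathit{in}(y)$. Then $x'$ lies in $T_z$ and is incomparable with $y$. So it is incomparable with every node of $A-B_1$, and $B_1$ beats $B'$ by Lemma 2. There are two cases.

- If $x'$ is an ancestor of $x$, then $T_{x'}$ threatens $B'$.
- Otherwise $x$ lies in a left branch of $x'$ contained in $T_z$, and this branch threatens $B'$. The $t$ left branches of $z$ that threaten $B_1$ are further left branches of $x'$, and by transitivity they threaten $B'$ too.

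In neither case is $B'$ $t$-left-live. So no left entry lies between the entries of $B_1$ and $B_2$. By symmetry, no right entry does. ∎

**Theorem 1.** *For any $N$ items and any $j\ge1$, the maximum gain of a packing of size at most $j$ is a convex piecewise linear function with at most $1+(7j^3)^{j-1}N$ segments.*

*Proof.* Fix $a,b$ and $t,t'<j$. Starting from the empty list, maintain $\mathcal L_{abtt'}(\alpha)$ as $\alpha$ increases, and perform simultaneous changes one at a time. By Lemma 3 there are at most $j(|\mathcal F_a|+|\mathcal F_b|)$ insertions, and at most as many deletions. An insertion creates at most two consecutive pairs, and a deletion at most one. So at most $3j(|\mathcal F_a|+|\mathcal F_b|)$ pairs are ever consecutive.

Let $N_i$ be the number of items of size $i$. Summing over $t,t'$ and over $a+b=i$, we obtain from Lemma 4
$$|\mathcal F_i|\le N_i+6j^3\sum_{a<i}|\mathcal F_a| .$$
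Thus $f_i=\sum_{a\le i}|\mathcal F_a|$ satisfies $f_0=0$ and $f_i\le N_i+7j^3f_{i-1}$. It follows that $f_j\le(7j^3)^{j-1}N$. There are at most $1+f_j$ winners. ∎

**Theorem 2** (Linearity Conjecture). *For $j\ge1$ and $m=|T_{uv}|$, each of $P^j_{uv}$ and $Q^j_{uv}$ has at most $1+j(7j^3)^{j-1}m$ segments.*

*Proof.* Let $C^i_x$ be the least directed cost of $T_x$ with at most $i$ facilities, one of them at $x$. For $x\in T_{uv}$ and $1\le i\le j$, create an item at $x$ of size $i$ and gain $\sum_{z\in T_x}w_z(d_{zu}+\alpha)-C_x^i$. The topmost facilities of a solution are pairwise incomparable, and their subtrees are served independently. Hence $Q^j_{uv}$ is a linear function minus the maximum gain of a packing of size at most $j$ that avoids $S_{uv}$. Theorem 1 applies.

For $P^j_{uv}$ the maximum is over the packings that have an item on $S_{uv}$. No packing has two such items. Choose a bounded open interval that meets every segment of $P^j_{uv}$, and add a large constant to the gains of all items on $S_{uv}$. On this interval the unconstrained maximum now equals the original constrained maximum plus the constant. So Theorem 1 applies again. ∎

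**Recurrence equations.** Both of our algorithms work in rounds $j\le k+1$. At the start of round $j$ we know numbers $C_x^i$ for all $x$ and $1\le i<j$. The constructions up to and including Lemma 5 are valid for arbitrary such numbers, and we reuse them in Section 4.

For each $x$ and $1\le i<j$, create an item $(x,i)$ at $x$, of size $i$, with gain
$$g_{x,i}(\beta)=W_x\beta+H_x-C_x^i .$$
If a facility is at distance $D_z+\beta$ from every $z\in T_x$, this is what we save by serving $T_x$ at cost $C_x^i$ instead.

For $0\le i<j$, let $G^i_x$, $\bar P^i_{uv}$ and $\bar Q^i_{uv}$ be the maximum gain of a packing of size at most $i$ with nodes in $T_x$, in $T_{uv}$, and in $T_{uv}-S_{uv}$, respectively. Omitting the superscript denotes the vector over $i=0,\dots,j-1$. Maxima of vectors are taken coordinatewise, and
$$(f\oplus g)^i=\max_{a+b=i}(f^a+g^b).$$

The following are variants of the recurrences in [4]. If $\langle u,v\rangle$ has two children, then
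$$\bar Q_{uv}=\bar Q_{u\mu}\oplus\bar Q_{\eta v},\qquad \bar P_{uv}=\max\{\bar P_{u\mu},\ \bar Q_{u\mu}\oplus\bar P_{\eta v}\}. \tag{1}$$
The second equation holds because a packing with an item on $S_{u\mu}$ has none in $T_{\eta v}$.

For a non-leaf $x$ we have $\bar Q_{xx}=G_{\mathit{left}(x)}$, which is the vector $\bar P$ at the child of $\langle x,x\rangle$. For a leaf, $\bar Q_{xx}=0$. In both cases
$$\bar P^i_{xx}=\max\{\bar Q^i_{xx},g_{x,1},\dots,g_{x,i}\}. \tag{2}$$

We store each function as a sorted list of maximal segments, so sums and maxima take linear time. By Theorem 1 the lists at $\langle u,v\rangle$ have length $O_k(|T_{uv}|)$. By Lemma 1, all of them can be computed in time $O_k(n\log n)$.

Next we describe the gains relative to a facility at $s$. For a proper ancestor $x$ of $s$, let $y$ be the child of $x$ with $s\notin T_y$. Every $z\in T_y$ is at undirected distance $D_z+D_s-2D_x$ from $s$. Define
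$$\Gamma_x(s)=G_y(D_s-2D_x),\qquad \Gamma_s(s)=G_{\mathit{left}(s)}(-D_s)\oplus G_{\mathit{right}(s)}(-D_s),$$
with $\Gamma_s(s)=0$ if $s$ is a leaf.

Call $x$ an *exit* of $s$ if $s\in T_{xx}$, that is, if $x=s$ or $s\in T_{\mathit{left}(x)}$. In that case $\langle x,x\rangle$ is an ancestor of $\langle s,s\rangle$, so $s$ has $O(\log n)$ exits.

**Lemma 5.** *The vectors $\Gamma_x(s)$, for all $s$ and all exits $x$ of $s$, can be computed in time $O_k(n\log n)$.*

*Proof.* The values $G_{\mathit{left}(s)}(-D_s)$ are found by scanning $\bar Q_{ss}$. It remains to find $G_{\mathit{right}(x)}(D_s-2D_x)$ for every non-leaf exit $x$ of $s$.

At $\langle u,v\rangle$, give each $s\in T_{uv}$ the key $D_s-2D_x$, where $x$ is its unique exit on $S_{uv}$. We list $T_{uv}$ in order of keys. For the nodes $\langle x,x\rangle$ we do so by distributing one list of $T$ sorted by $D_s$. For the other nodes we merge the lists of the two children. At each node with two children, a scan then evaluates $\bar P_{\eta v}$ and $\bar Q_{\eta v}$ at the keys of all $s\in T_{u\mu}$. The total time is $O_k(n\log n)$.

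Fix $s$ and $x$. Walk up $\mathsf{SD}(T)$ from $\langle x,x\rangle$ to the node for the whole spine of $x$. The right siblings $\langle\eta_1,v_1\rangle,\dots,\langle\eta_p,v_p\rangle$ met on the way partition the spine below $x$, and $\eta_1=\mathit{right}(x)$. As in (1),
$$G_{\eta_p}=\bar P_{\eta_pv_p},\qquad G_{\eta_q}=\max\{\bar P_{\eta_qv_q},\ \bar Q_{\eta_qv_q}\oplus G_{\eta_{q+1}}\}\quad(q<p).$$
We apply these equations to the values at $D_s-2D_x$. The walks for different exits of $s$ are disjoint parts of one path in $\mathsf{SD}(T)$, so each $s$ takes time $O_k(\log n)$. ∎

**The algorithm for directed trees.** Take $C_x^i$ as in the proof of Theorem 2. The topmost facilities strictly below $s$ are pairwise incomparable, so
$$C_s^j=H_s-W_sD_s-\Gamma_s^{j-1}(s). \tag{3}$$

**Algorithm DirectedMedians**

1. Build $\mathsf{SD}(T)$.
2. For $j=1,\dots,k+1$, compute the functions $\bar P,\bar Q$ and the vectors of Lemma 5, and then all $C^j_s$ by (3).
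3. Return $C_r^{k+1}$.

**Running time.** Each round takes time $O_k(n\log n)$. To recover the facilities, note that once the facility serving the root of a subtree is fixed, all gains are numbers. A best packing can then be found bottom-up in time $O(k^2n)$. We recurse on its items, which gives at most $k+1$ such computations in all.

**Theorem 3.** *The k-median problem in a directed tree with non-negative weights and lengths can be solved deterministically in time $k^{O(k)}n\log n$.*

## 4 Undirected Trees

**Cost functions.** Now let $C_u^j$ be the least undirected cost of $T_u$ with at most $j$ facilities in $T_u$. We describe round $j$, in which items and gains are formed from the known values $C^i_x$, $i<j$.

For $s\in T_u$, let $[s,u]$ be the path from $s$ to $u$. For $1\le i\le j$ put
$$C_u^i(s)=\sum_{z\in T_u}w_zd_{zs}-\Big(\bigoplus_{x\in[s,u]}\Gamma_x(s)\Big)^{i-1}. \tag{4}$$
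This is the least cost of a solution of the following form. We choose a packing of size at most $i-1$ in $T_u-[s,u]$, pay $C_v^a$ for each of its items $(v,a)$, and serve all nodes outside these subtrees $T_v$ from $s$. In particular, $C_u^i\le C_u^i(s)$.

The first sum in (4) takes constant time after linear preprocessing. Let $\ell_c$ be the length of the edge above $c$, and let $E_s=\sum_{c\in[s,r],\,c\ne r}\ell_cW_c$. Moving the facility down to $c$ from its parent changes the sum by $\ell_c(W_u-2W_c)$. So the sum equals $H_u+W_u(D_s-2D_u)-2(E_s-E_u)$.

At each non-leaf, call one child of largest $W$ *heavy* and the other *light*, and use the same words for the edges above them. The heavy edges partition the nodes into *heavy paths*. These depend on the weights and need not be spines.

**Lemma 6.** *For every $u$ there is $s\in T_u$ such that $C_u^j=C_u^j(s)$ and $[s,u]$ has at most $j-1$ light edges.*

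*Proof.* Take an optimal set of facilities for $T_u$. Assign each node to a nearest facility, breaking ties by a fixed order of the facilities. If $z$ is assigned to a facility, then so is every node on the path between them. Thus each non-empty class is connected and contains its facility.

Let $U$ be the class of $u$. Then $T_u-U$ is a disjoint union of subtrees $T_v$ whose roots have parents in $U$. Each $T_v$ is a union of $a_v\ge1$ classes, where $\sum a_v\le j-1$, and it contributes at least $C_v^{a_v}$ to the cost.

Start at $u$, and move to a child $c$ as long as there is one with $w(U\cap T_c)>w(U)/2$, where $w(\cdot)$ denotes total weight. Let $s\in U$ be the last node reached. For every edge of $U$, the side not containing $s$ has weight at most $w(U)/2$. So $s$ minimizes the demand crossing each edge, and it is a 1-median of $U$ [8]. Hence $C_u^j(s)\le C_u^j$, and equality holds.

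Suppose that the walk moves to a light child $c$ with sibling $c'$. Then
$$w(U\cap T_{c'})<w(U\cap T_c)\le W_c\le W_{c'} ,$$
so $T_{c'}$ contains one of the subtrees $T_v$. The trees $T_{c'}$ of different light moves are disjoint. Hence there are at most $j-1$ light moves. ∎

**Path queries.** Let $I$ be a subpath of $[s,r]$. A *sum query* asks for $\bigoplus_{x\in I}\Gamma_x(s)$. A *maximum query*, for $s\notin I$ and $i<j$, asks for the largest $\Gamma^i_x(s)$ with $x\in I$ and for the lowest node that attains it.

**Lemma 7.** *A batch of $q$ queries can be answered in time $O_k((n+q)\log n)$.*

*Proof.* For each $\langle u,v\rangle$ define
$$R_{uv}(\alpha)=\bigoplus_{x\in S_{uv}}\bar Q_{xx}(\alpha-2D_x),\qquad M_{uv}(\alpha)=\max_{x\in S_{uv}}\bar Q_{xx}(\alpha-2D_x).$$
The function $R^i_{uv}$ is the maximum gain of a packing in $T_{uv}-S_{uv}$ after a shift in the argument of each item. By Theorem 1 it has $O_k(|T_{uv}|)$ segments.

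The function $M^i_{uv}$ is the upper envelope of the $O_k(|T_{uv}|)$ lines that support the segments of its terms. We label each line by its node $x$, give smaller codes to lines of lower nodes, and store the intervals of the owners. All the functions $R$ and $M$ are computed by merging bottom-up, in time $O_k(n\log n)$.

Consider a query. For the exits of $s$ we use the table of Lemma 5. Every other $x\in[s,r]$ has $s\in T_{\mathit{right}(x)}$, so $\Gamma_x(s)=\bar Q_{xx}(D_s-2D_x)$. These other nodes are partitioned into the $O(\log n)$ paths $S_{uv}$ of the left siblings along the path from $\langle s,s\rangle$ to the root of $\mathsf{SD}(T)$.

At most two of these paths are only partly covered by $I$. Descending in $\mathsf{SD}(T)$ splits their covered parts into $O(\log n)$ paths of nodes of $\mathsf{SD}(T)$. So the query reduces to $O(\log n)$ table entries and $O(\log n)$ evaluations of $R$ or $M$, all at $\alpha=D_s$.

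We bucket-sort the queries by the rank of $D_s$ and distribute their requests in this order. Each stored function is then scanned once. ∎

**Plans.** Fix a heavy path $x_1,\dots,x_m$, numbered from the bottom, and put $\Omega_t=W_{x_t}$. For $t\ge2$, let $x_t'$ be the light child of $x_t$ and define
$$\omega_t=\Omega_t-\Omega_{t-1},\qquad \gamma_t^i(\alpha)=G^i_{x_t'}(\alpha-2D_{x_t}).$$
The slope of a packing in $T_{x'_t}$ is the total weight of disjoint subtrees of $T_{x'_t}$. Therefore
$$\gamma_t^i\ \text{ is convex, and all its slopes lie in }[0,\omega_t]. \tag{5}$$

A *source* of the path is a node $s\in T_{x_m}$ such that $[s,x_m]$ has at most $j-1$ light edges. Each node is a source of at most $j$ heavy paths. Let $\pi(s)$ be the least $t$ with $s\in T_{x_t}$. For $t>\pi(s)$ we have $\Gamma^i_{x_t}(s)=\gamma_t^i(D_s)$.

Put $K_1=0$ and $K_t=K_{t-1}+H_{x_t}-H_{x_{t-1}}-2\omega_tD_{x_t}$. For $t>\pi(s)$, serving $T_{x_t}-T_{x_{t-1}}$ from $s$ costs $\omega_tD_s+K_t-K_{t-1}$. Writing $\pi=\pi(s)$, define
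$$c_{s,i}=C^i_{x_\pi}(s)-\Omega_\pi D_s-K_\pi\qquad(1\le i\le j).$$

A *plan* $\kappa$ consists of a *start* $(s,i_0)$, where $s$ is a source, and $p\ge0$ *steps* $(t_1,i_1),\dots,(t_p,i_p)$. We require that $\pi(s)<t_1<\dots<t_p\le m$, that all $i_q$ are positive, and that the *size* $i_0+\dots+i_p$ is at most $j$. A step $(t,i)$ assigns $i$ facilities to $T_{x'_t}$. The *top* $\tau(\kappa)$ is $t_p$, or $\pi(s)$ if there are no steps. The linear function of the plan is
$$V_\kappa(\lambda)=-D_s\lambda-c_{s,i_0}+\sum_{q=1}^p\gamma_{t_q}^{i_q}(D_s).$$
To define codes, regard a plan as the set consisting of its start and its steps. Number all starts and steps so that steps at lower positions have smaller numbers.

Splitting the path in (4) at $x_{\pi(s)}$ shows that $C^j_{x_h}(s)$ is the minimum of $K_h-V_\kappa(\Omega_h)$ over the plans with source $s$ and top at most $h$. By Lemma 6,
$$C^j_{x_h}=K_h-\max\{V_\kappa(\Omega_h):\tau(\kappa)\le h\}. \tag{6}$$

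**Marks.** Let $L$ be a set of plans. We say that $\kappa$ *owns $\lambda$ at stage $y$* if it owns $\lambda$ in the family $\{\kappa'\in L:\tau(\kappa')<y\}$. For $2\le y\le m$, the pair $(\kappa,y)$ is a *mark* of $L$ if $\kappa$ owns at stage $y$ some $\lambda$ such that

(a) $\Omega_{y-1}\le\lambda\le\Omega_y$, or

(b) $\kappa$ does not own $\lambda$ at stage $y+1$.

**Lemma 8.** *A set $L$ of $N$ plans has at most $7N+3m$ marks. Given the functions $V_\kappa$, we can find the marks, and the owner of each $\Omega_h$ at stage $h+1$ if there is one, in time $O_k((N+m)\log(N+2))$.*

*Proof.* Insert the plans one at a time in order of their tops, and maintain the partition of $\mathbb R$ into owned intervals. A new plan takes over one interval, possibly empty. It removes some owners completely and shortens the intervals of at most two others. A plan is removed at most once, so (b) gives at most $3N$ marks.

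Each insertion creates at most two boundary points. Let $b_y$ be the number of boundary points ever created strictly between $\Omega_{y-1}$ and $\Omega_y$. Then $\sum_y b_y\le2N$. At stage $y$ the interval $[\Omega_{y-1},\Omega_y]$ has at most $2b_y+3$ owners. So (a) gives at most $4N+3m$ marks.

The computation is the usual incremental construction of an envelope (cf. [12]). The owners have increasing slopes from left to right, and we keep them in a balanced search tree. To insert a plan, we locate its slope and scan in both directions, deleting owners until we reach one that keeps part of its interval. This reports the marks of type (b). One search and one scan per stage give those of type (a), and one more search gives the owner of $\Omega_h$. ∎

**The algorithm for undirected trees.** For a source $s$ and $i<j$, rank the positions $t>\pi(s)$ by decreasing $\gamma_t^i(D_s)$, with lower positions first among ties. We call this the *$(s,i)$-ranking*.

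Each heavy path has its own sets of plans $L_1,\dots,L_j$, where $L_a$ holds plans of size $a$. Every instruction below is carried out for all heavy paths together.

**Algorithm UndirectedMedians**

Build $\mathsf{SD}(T)$ and the heavy paths. For $j=1,\dots,k$ do the following, and at the end return $C_r^k$.

1. Compute the functions $\bar P,\bar Q$, the vectors of Lemma 5, and all $c_{s,i}$.
2. For each source $s$ and $1\le a\le j$, put the plan with start $(s,a)$ and no steps into $L_a$.
3. For $a=1,\dots,j-1$, find the marks of $L_a$. For each mark $(\kappa,y)$, where $\kappa$ has source $s$, and each $1\le i\le j-a$:
   - find the first $j$ positions of $\{\tau(\kappa)+1,\dots,y\}$ in the $(s,i)$-ranking, or all of them if there are fewer;
   - for each such position $t$, add to $L_{a+i}$ the plan $\kappa$ extended by the step $(t,i)$.
4. Compute all $C^j_{x_h}$ by (6), taking the maximum only over $L_1\cup\dots\cup L_j$.

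The next lemma justifies the last instruction.

**Lemma 9.** *Let $\kappa^*$ own $\Omega_h$ in the family of all plans with top at most $h$. Then the algorithm generates $\kappa^*$.*

*Proof.* Let $\kappa^*$ have source $s$ and steps $(t_1,i_1),\dots,(t_p,i_p)$. Let $\kappa_q$ consist of its start and its first $q$ steps. The plan $\kappa_0$ is generated in instruction 2. Suppose that $q<p$ and $\kappa_q\in L_a$, and write $(t,i)=(t_{q+1},i_{q+1})$. We show that $\kappa_{q+1}$ is generated. Note that $L_a$ is complete by the time its marks are computed.

By (5), for each $e>q$ there is a line $\sigma_e\alpha+b_e$, with $0\le\sigma_e\le\omega_{t_e}$, that is nowhere above $\gamma_{t_e}^{i_e}$ and touches it at $D_s$. Put
$$\lambda=\Omega_h-\sum_{e>q}\sigma_e,\qquad b=\sum_{e>q}b_e .$$
The positions $t_e$, $e>q$, are distinct and lie in $\{t,\dots,h\}$. Hence
$$\Omega_{t-1}\le\lambda\le\Omega_h. \tag{7}$$

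We claim that $\kappa_q$ owns $\lambda$ at stage $t$ of $L_a$. Let $\kappa\in L_a$ have source $s'$ and top less than $t$. Appending the last $p-q$ steps of $\kappa^*$ to $\kappa$ gives a plan $\kappa^+$ with the same size and top as $\kappa^*$. It satisfies
$$V_{\kappa^+}(\Omega_h)\ \ge\ V_\kappa(\Omega_h)+\sum_{e>q}(\sigma_eD_{s'}+b_e)\ =\ V_\kappa(\lambda)+b ,$$
with equality for $\kappa=\kappa_q$. The appended steps add the same amount to every code. So if $\kappa$ beat $\kappa_q$ at $\lambda$, then $\kappa^+$ would beat $\kappa^*$ at $\Omega_h$. This proves the claim.

Let $y_0$ be the least index with $y_0\ge t$ and $\lambda\le\Omega_{y_0}$. By (7), $y_0\le h$ and $\Omega_{y_0-1}\le\lambda$. Let $y$ be the last stage in $\{t,\dots,y_0\}$ at which $\kappa_q$ owns $\lambda$. Then $(\kappa_q,y)$ is a mark, by (a) if $y=y_0$ and by (b) otherwise. Moreover, $\tau(\kappa_q)<t\le y\le h$.

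Suppose that $t'\in\{\tau(\kappa_q)+1,\dots,y\}$ precedes $t$ in the $(s,i)$-ranking, and that $\kappa^*$ has no step at $t'$. Replace the step $(t,i)$ of $\kappa^*$ by $(t',i)$ and reorder the steps. The resulting plan has top at most $h$. It has a larger value than $\kappa^*$, or the same value and a smaller code, which is impossible.

So $\kappa^*$ has a step at every position of this range that precedes $t$. As $\kappa^*$ has fewer than $j$ steps, $t$ is among the first $j$ positions. Since $a+i\le j$, instruction 3 generates $\kappa_{q+1}$. ∎

**Running time.** In round $j$, let $n_a$ be the total number of plans put into the sets $L_a$ of all heavy paths. These paths have $n$ nodes and at most $jn$ sources in total. A mark of $L_b$, $b<a$, adds at most $j$ plans to $L_a$. By Lemma 8,
$$n_a\le jn+j\sum_{b<a}(7n_b+3n).$$
The partial sums $f_a=n_1+\dots+n_a$ therefore satisfy $f_a\le8jf_{a-1}+4j^2n$. So a round has $O_k(n)$ plans and marks.

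Duplicate plans are removed by sorting. By Lemma 8, finding the marks and performing instruction 4 take time $O_k(n\log n)$. The numbers $c_{s,i}$ come from (4) and one batch of at most $jn$ sum queries.

For each $a$, the positions in instruction 3 are found with $j$ batches of maximum queries. For each mark and each $i$, the positions already found split the range into at most $j$ intervals. We query each interval and take the best answer as the next position. The answers also give the functions of the new plans.

A round thus has $O(k^2)$ batches of $O_k(n)$ queries, and by Lemma 7 it takes time $O_k(n\log n)$. We record the source that attains each $C_u^j$ and recover the facilities as in Section 3.

**Theorem 4.** *The k-median problem in an undirected tree with non-negative weights and lengths can be solved deterministically in time $k^{O(k)}n\log n$.*

## 5 Lower Bound

Our algorithms apply only arithmetic operations and comparisons to the input numbers, so they yield algebraic computation trees. Ben-Or [1] proved that such a tree needs depth $\Omega(\log N)-O(m)$ to decide membership in a subset of $\mathbb R^m$ with $N$ connected components.

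For $m\ge2$, let $Z$ be the set of $z\in(1,m)^m$ with no integer coordinate. It has $(m-1)^m$ components, so deciding membership in $Z$ takes $\Omega(m\log m)$ steps. We first test whether $z\in(1,m)^m$. Then, in $O(m)$ steps, we construct a tree and a number $\theta$ such that the optimal cost exceeds $\theta$ exactly when $z\in Z$. We start with $k=2$ and put $B=12m^3$. Extra facilities never hurt, so we consider only sets of exactly $k$ facilities.

**Undirected trees.** Let $S=\sum_q2z_q$, so that $2m<S<2m^2$. Take a path $v_0,\dots,v_m$ with unit edges and weights $m,1,\dots,1,S$. For each $q$, attach to $v_0$ a leaf $y_q$ of weight $2z_q$ by an edge of length $(B-z_q^2)/(2z_q)$. This length exceeds $m$. Put
$$E=\sum_q(B-z_q^2),\qquad \theta=E-B+Sm+\binom m2 .$$
Then $\theta<E-9m^3$.

For $0\le p\le m$ we have $\sum_{i=1}^{m-1}|i-p|=p^2-mp+\binom m2$. Hence the cost of $\{v_p,y_q\}$ is
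$$E-(B-z_q^2)+(S-2z_q)p+mp+\Big(p^2-mp+\binom m2\Big)+S(m-p)=\theta+(p-z_q)^2 .$$
Two facilities on the path cost at least $E>\theta$. With facilities at two leaves $y_q$, the other leaves pay at least $E-2B$, while $v_0$ and $v_m$ together pay at least $3m(B-m^2)/(2m)$. The total is at least $E-6m^3-\frac32m^2>\theta$. So the optimum exceeds $\theta$ exactly when no $z_q$ is an integer.

**Directed trees.** Take a path $v_0,\dots,v_m$ rooted at $v_0$, with $D_{v_p}=B+p$ for $p\ge1$. Attach to $v_m$ leaves $y_q$ with weights $a_q=2(m-z_q)$ and $D_{y_q}=B+(B-z_q^2)/a_q$, which exceeds $B+m$. Put $X=4m^2B$, give $v_0$ weight zero, and choose the weights of $v_1,\dots,v_m$ so that
$$W_{v_p}=\frac{X+2mp-p^2}{B+p}.$$
These values lie in $[2m^2,4m^2]$. They decrease with $p$, because the numerator grows by less than $2m$ when the denominator grows by one. Also $\sum_qa_q<2m^2$. So all weights are non-negative.

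Compared with serving everything from the root, the pair $\{v_p,y_q\}$ saves
$$W_{v_p}(B+p)+a_q(D_{y_q}-B-p)=X+B-(p-z_q)^2 .$$
Two path nodes save at most $X+m^2+4m^3<X+B$. Two leaves save at most $(4m+2)B<X+B$. We let $\theta$ be the cost of serving everything from the root, minus $X+B$.

**More facilities.** For $k>2$, attach to $v_0$ another $k-2$ leaves of unit weight, by edges longer than both $\theta$ and the total length of the old tree. A solution of cost at most $\theta$ must have a facility at each new leaf. Its other two facilities lie in the old tree, and no old node gains from the new leaves. So the answer is unchanged. The tree has $2m+k-1$ nodes, and other sizes are obtained by adding a leaf of weight zero at distance zero from $v_0$.

**Theorem 5.** *For every fixed $k\ge2$, computing the optimal k-median cost of an $n$-node tree with non-negative real weights and lengths, directed or undirected, has complexity $\Theta(n\log n)$ in the algebraic computation tree model.*

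## References

1. M. Ben-Or. Lower bounds for algebraic computation trees. In *Proc. 15th ACM Symposium on Theory of Computing (STOC)*, pages 80–86, 1983.
2. R. Benkoczi and B. Bhattacharya. Spine tree decomposition. Technical Report CMPT1999-09, Simon Fraser University, 1999.
3. R. Benkoczi and B. Bhattacharya. A new template for solving p-median problems for trees in sub-quadratic time. In *Proc. 13th European Symposium on Algorithms (ESA)*, pages 271–282, 2005.
4. R. Benkoczi, B. Bhattacharya, M. Chrobak, L.L. Larmore, and W. Rytter. Faster algorithms for k-medians in trees. In *Proc. 28th Symposium on Mathematical Foundations of Computer Science (MFCS)*, pages 218–227, 2003.
5. J. Carlson and D. Eppstein. The weighted maximum-mean subtree and other bicriterion subtree problems. arXiv:cs/0503023, 2005.
6. M. Chrobak, L.L. Larmore, and W. Rytter. The k-median problem for directed trees. In *Proc. 26th Symposium on Mathematical Foundations of Computer Science (MFCS)*, pages 260–271, 2001.
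7. B. Gavish and S. Sridhar. Computing the 2-median on tree networks in $O(n\log n)$ time. *Networks*, 26:305–317, 1995.
8. A.J. Goldman. Optimal center location in simple networks. *Transportation Science*, 5:212–221, 1971.
9. R. Hassin and A. Tamir. Improved complexity bounds for location problems on the real line. *Operations Research Letters*, 10:395–402, 1991.
10. O. Kariv and S.L. Hakimi. An algorithmic approach to network location problems II: The p-medians. *SIAM Journal on Applied Mathematics*, 37:539–560, 1979.
11. B. Li, M.J. Golin, G.F. Italiano, X. Deng, and K. Sohraby. On the optimal placement of web proxies in the internet. In *Proc. IEEE INFOCOM*, pages 1282–1290, 1999.
12. F.P. Preparata. An optimal real-time algorithm for planar convex hulls. *Communications of the ACM*, 22:402–405, 1979.
13. R. Shah and M. Farach-Colton. Undiscretized dynamic programming: faster algorithms for facility location and related problems on trees. In *Proc. 13th Symposium on Discrete Algorithms (SODA)*, pages 108–115, 2002.
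14. R. Shah, S. Langerman, and S. Lodha. Algorithms for efficient filtering in content-based multicast. In *Proc. 9th European Symposium on Algorithms (ESA)*, pages 428–439, 2001.
15. D.D. Sleator and R.E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.
16. R. Tamassia and I.G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete & Computational Geometry*, 1:321–341, 1986.
17. A. Tamir. An $O(pn^2)$ algorithm for the p-median and related problems on tree graphs. *Operations Research Letters*, 19:59–64, 1996.
18. A. Vigneron, L. Gao, M. Golin, G. Italiano, and B. Li. An algorithm for finding a k-median in a directed tree. *Information Processing Letters*, 74:81–88, 2000.
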